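# SHARP PERTURBATION BOUNDS FOR THE CLARKE-LEDYAEV MEAN VALUE INEQUALITY FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the two-set Clarke-Ledyaev inequality can fail by an arbitrarily large amount for continuous functions on the plane that are uniformly as close as we wish to convex ones. For lower semicontinuous perturbations of size $\eta$ of a convex function with normalized Lipschitz constant, we estimate the worst error as $\eta\downarrow0$ in terms of the set $B$ over which the supremum is taken. If $B$ has finite dimension $k\ge1$, the error is at most $\eta\log(1/\eta)/\log(1+1/k)+O(\eta)$, with equality for a simplex in a space of larger dimension. For the unit ball of $\ell_1$ it has order $\sqrt\eta$. For weakly compact $B$ it tends to zero if and only if $B$ has finite Minkowski asymmetry.

**Key words:** *convex function, multidirectional mean value inequality, stability, Minkowski asymmetry*

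**Mathematics Subject Classification:** *49J52, 26B25, 52A40*

## 1 Introduction

Clarke and Ledyaev [4, Theorem 4.1] proved that the values of a locally Lipschitz function on two convex sets can be compared by means of a single subgradient. Hamamdjiev and Zlateva [9] obtained an inequality of the same kind for lower semicontinuous convex functions, which need not be Lipschitz. In this note we ask how much of their result remains for a function that is only uniformly close to a convex one.

Let $A,B$ be non-empty, closed, bounded and convex subsets of a Banach space $X$, and let $[A,B]_\delta$ be the $\delta$-enlargement of the convex hull of $A\cup B$. With $\partial^C$ denoting the Clarke-Rockafellar subdifferential, put
$$S(f):=\lim_{\delta\downarrow0}\ \sup\Big\{\inf_{a\in A,\,b\in B}\langle p,a-b\rangle:\ p\in\partial^Cf(z),\ z\in[A,B]_\delta\Big\}.$$
For $f$ bounded on $A\cup B$ define the *defect*
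$$D(f):=\inf_Af-\sup_Bf-S(f).$$
By [4], $D(f)\le0$ if $f$ is locally Lipschitz and one of the sets is compact. By [9, Theorem 1.1(a)], $D(f)\le0$ if $A$ is compact and $f$ is convex, lower semicontinuous and bounded below.

We call $f$ an *$\eta$-perturbation* of $g$ if $f$ is lower semicontinuous and $g\le f\le g+\eta$ on $X$. One might expect the defect of an $\eta$-perturbation of a convex function to be bounded in terms of $\eta$, $A$ and $B$. This is false.

**Theorem 1.1.** *Let $X=\mathbb R^2$, $A=\{0\}$ and $B=[e_1,e_2]$. For any $\eta>0$ and $M>0$ there are a Lipschitz convex function $g$, bounded below, and a continuous $\eta$-perturbation $f$ of $g$ such that $D(f)\ge M$.*

The next theorem says what does survive. It uses the *Minkowski asymmetry*
$$s(B):=\inf\{s>0:\ c-B\subseteq s(B-c)\text{ for some }c\in B\}\in[0,+\infty],$$
and, as in [9], the notation $\underline{\inf}_Yg:=\lim_{\gamma\downarrow0}\inf_{Y_\gamma}g$.

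**Theorem 1.2.** *Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and bounded above on $B$. Let $f$ be an $\eta$-perturbation of $g$, where $\eta\ge0$, and let $\tau\in(0,1)$. Then*
$$\underline{\inf}_{(1-\tau)A+\tau B}\,g-\sup_Bg-e\le(1-\tau)S(f)\tag{1.1}$$
*in each of the following cases, where $N\in\mathbb N$:*

(a) *$B$ has finite dimension $k\ge1$, $\tau\ge(k/(k+1))^N$ and $e=N\eta$;*

(b) *$X$ is a Hilbert space, $B$ is a ball of positive radius, $\tau\ge2^{-N}$ and $e=N\eta$;*

(c) *$s(B)<\infty$ and $e=(1+s(B))\eta/\tau$.*

*For all $k$, $N$ and $\eta>0$, the term $N\eta$ in* (a) *cannot be decreased when $B$ is a $k$-simplex, $\dim X>k$ and $\tau=(k/(k+1))^N$.*

By Theorem 1.1, a uniform estimate of the defect requires a normalization of $g$. Put $d:=\sup\{\|a-b\|:a\in A,\ b\in B\}$. The *modulus of stability* $\omega_B(\eta)$ is the supremum of $D(f)$ over all $A$, all convex $L$-Lipschitz $g:X\to\mathbb R$ with $Ld\le1$, and all $\eta$-perturbations $f$ of $g$. The following is the main result.

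**Theorem 1.3.** *Let $\dim X\ge2$ and let $B$ have more than one point. Below, the $O$-terms refer to $\eta\downarrow0$ and may depend on $B$.*

(i) *Always $\omega_B(\eta)\ge\eta\log_2(1/\eta)+O(\eta)$. Equality holds for a ball in a Hilbert space of any dimension.*

(ii) *If $B$ has finite dimension $k$, then*
$$\omega_B(\eta)\le\frac{\eta\log(1/\eta)}{\log(1+1/k)}+O(\eta).$$
*Equality holds if $B$ is a $k$-simplex and $\dim X>k$.*

(iii) *If $s(B)<\infty$, then $\omega_B(\eta)=O(\sqrt\eta)$. For the unit ball of $\ell_1$ and $0<\eta\le1/9$,*
$$\sqrt\eta/3\le\omega_B(\eta)\le7\sqrt\eta.$$

(iv) *If $B$ is weakly compact, then $\omega_B(\eta)\ge s(B)\eta$ for all $\eta>0$. Hence, for such $B$, either $s(B)<\infty$ and $\omega_B(\eta)\to0$, or $\omega_B(\eta)=+\infty$ for all $\eta>0$.*

All lower bounds are obtained with $A$ compact and $f$ continuous and bounded below. Thus convexity is the only assumption of [9, Theorem 1.1(a)] that the examples violate. They are also $\eta$-convex in the sense of Hyers and Ulam [10].

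When $B$ is a single point, there is an inequality for all lower semicontinuous functions, see [1, 5, 8] and Theorem 2.1 below. It gives $\omega_B(\eta)\le\eta$, so the logarithm appears as soon as $B$ has a second point. Hamamdjiev and Ivanov [7] have a two-set inequality for lower semicontinuous functions. It estimates $\inf_Ap-\inf_Bp$, whereas $S(f)$ involves the smaller quantity $\inf_Ap-\sup_Bp$. Approximate Rolle theorems, see e.g. [2], can be viewed as perturbation results for constant $g$. We know of no earlier estimate of the two-set defect near a general convex function.

Several of our tools are borrowed. Passing to $X\times\mathbb R$ to absorb a linear term comes from [1]. Measuring progress by volumes and centroids is the idea behind the centre of gravity method [12] and the universal barrier [11]. The examples use the familiar fact that $-\sqrt{|t|}$ has no Clarke subgradient at the origin.

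Section 2 collects the tools. Section 3 proves (1.1) and the upper bounds in Theorem 1.3. The examples in Section 4 prove all the remaining assertions.

## 2 Preliminaries and Notations

All spaces are real, $\mathbb B$ is the closed unit ball of $X$, and $Y_\delta:=Y+\delta\mathbb B$. For convex sets $Y,Y'$ we write $[Y,Y']$ for the convex hull of their union. The logarithm $\log$ is natural.

For a lower semicontinuous $f$ and $x\in\operatorname{dom}f$, let
$$f^\uparrow(x;h):=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to x,\ f(y)\to f(x)\\ t\downarrow0}}\ \inf_{\|h'-h\|\le\varepsilon}\frac{f(y+th')-f(y)}t.$$
Then $\partial^Cf(x)$ is the set of $p\in X^*$ with $\langle p,\cdot\rangle\le f^\uparrow(x;\cdot)$, and it is empty outside $\operatorname{dom}f$; see [3, 13]. It agrees with the subdifferentials used in [4] and [9] for locally Lipschitz and for convex functions, respectively. It is empty if $f^\uparrow(x;0)=-\infty$.

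We use the one-set inequality in the following form.

**Theorem 2.1** ([8, Theorem 1.3]; see also [1, 5]). *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below on bounded sets. Let $x\in\operatorname{dom}f$, let $Y$ be non-empty, closed, bounded and convex, and let $t<\underline{\inf}_Yf$ be real. For any $\delta>0$ there are $z\in[\{x\},Y]_\delta$ and $p\in\partial^Cf(z)$ with*
$$\inf_{y\in Y}\langle p,y-x\rangle>t-f(x).$$

We also need Minkowski's centroid inequality, see [6]: if $P$ is a compact convex set of dimension $k\ge1$ with centroid $z$, then $z+(z-u)/k\in P$ for all $u\in P$.

For $b\in B$ put $\hat b:=(b,1)\in X\times\mathbb R$, and let
$$\hat B:=B\times\{1\},\qquad C:=\{t\hat b:\ t\ge0,\ b\in B\},\qquad v(w,t):=t.$$
The set $C$ is a closed convex cone. Let $E$ be its closed linear span, and let $\mathcal P:=\{\xi\in E^*:\inf_{\hat B}\xi>0\}$. Note that $v\in\mathcal P$.

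**Lemma 2.2.** *Put $q:=k/(k+1)$ in case* (a) *of Theorem 1.2 and $q:=1/2$ in case* (b). *To each $\xi\in\mathcal P$ one can assign a number $V(\xi)>0$ and a point $z_\xi\in\operatorname{int}_EC$ with $\xi(z_\xi)=1$ so that*
$$z_\xi-y\in C\quad\text{whenever }y\in C\text{ and }\xi(y)\le1-q,\tag{2.1}$$
$$V(\xi)\le\xi'(z_\xi)\,V(\xi')\quad\text{for all }\xi,\xi'\in\mathcal P.\tag{2.2}$$

*Proof.* (a) Here $\dim E=k+1$. Let $z=z_\xi$ be the centroid of $P:=\{u\in C:\xi(u)=1\}$, and let
$$V(\xi):=\big(\operatorname{vol}\{u\in C:\xi(u)\le1\}\big)^{1/(k+1)}.$$
If $y=\theta u$ with $u\in P$ and $0\le\theta\le1/(k+1)$, then by Minkowski's inequality
$$z-y=\frac k{k+1}\Big(z+\frac{z-u}k\Big)+\Big(\frac1{k+1}-\theta\Big)u\in C.$$
This is (2.1). Integration along the rays of $C$ shows that $(V(\xi')/V(\xi))^{k+1}$ is the mean of $\xi'(u)^{-(k+1)}$ over $u\in P$. By Jensen's inequality the mean is at least $\xi'(z)^{-(k+1)}$, which gives (2.2).

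(b) After a linear change of variables in $X\times\mathbb R$ we may assume $B=\mathbb B$. Consider the Lorentz form $Q((w,t),(w',t')):=tt'-\langle w,w'\rangle$, and put $|\zeta|:=Q(\zeta,\zeta)^{1/2}$ for $\zeta\in C$. The elements of $\mathcal P$ are the functionals $\xi=Q(\cdot,\zeta)$ with $\zeta\in\operatorname{int}C$. Set $V(\xi):=1/|\zeta|$ and $z_\xi:=\zeta/|\zeta|^2$. Then (2.2) is the reverse Cauchy-Schwarz inequality $Q(\zeta,\zeta')\ge|\zeta||\zeta'|$.

If $y\in C$, $\xi(y)\le1/2$ and $0\le t<1$, then
$$Q(z_\xi-ty,z_\xi-ty)\ge(1-2t\xi(y))/|\zeta|^2>0.$$
So $z_\xi-ty$ does not meet the boundary of $C$ for $t<1$, and (2.1) follows. □

## 3 Proof of the Upper Bounds

We first prove (1.1). We may assume $S(f)<+\infty$. The function $g$ has a continuous affine minorant, so $f$ and $g$ are bounded below on bounded sets. Put $\beta:=\sup_Bg$.

Fix real numbers $r>r'>S(f)$ and $\delta>0$ such that
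$$\inf_{A-B}p<r'\quad\text{for all }p\in\partial^Cf(z),\ z\in[A,B]_{3\delta}.\tag{3.1}$$
Take $\gamma\in(0,\delta)$ and $h_0>0$ with $h_0d\le\delta$, and let $U:=A+\gamma\operatorname{int}\mathbb B$.

**Lemma 3.1.** *If $x\in[U,B]\cap\operatorname{dom}f$ and $0<h\le h_0$, then there are $a\in U$ and $b\in B$ with $f(x+h(a-b))\le f(x)+rh$.*

*Proof.* Suppose not, and put $Y:=x+h\,\overline{(A-B)}$. Since $Y_{h\gamma/2}\subseteq x+h(U-B)$, we have $\underline{\inf}_Yf\ge f(x)+rh$. Theorem 2.1 with $t=f(x)+r'h$ gives $z\in[\{x\},Y]_\delta\subseteq[A,B]_{3\delta}$ and $p\in\partial^Cf(z)$ with $\inf_{A-B}p>r'$. This contradicts (3.1). □

Next we eliminate $A$ by partial minimization. On $C_1:=\{u\in C:v(u)\le1\}$ define
$$G(w,t):=\inf_{a\in U}g(w+(1-t)a)-\beta-r(1-t),$$
and define $F$ by the same formula with $f$ in place of $g$, keeping the same $\beta$. Then $G$ is convex, $G\le F\le G+\eta$, and $G\le0$ on $\hat B$. Writing $y\in C$ as $v(y)\hat b$, we get from convexity
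$$G\Big(\frac{u+y}{1+v(y)}\Big)\le\frac{G(u)}{1+v(y)},\qquad u\in C_1,\ y\in C.\tag{3.2}$$
For $\lambda>0$ the set $Z_\lambda:=\{u\in C_1:G(u)<\lambda\}$ is convex and contains $\hat B$.

**Lemma 3.2.** *Let $\xi\in\mathcal P$, $u\in Z_\lambda$ and $0<\rho'<\rho$. Suppose that $u-y\in C$ for all $y\in C$ with $\xi(y)\le\rho$. Then there is $y\in C$ with $\xi(y)\ge\rho'$ and $u-y\in Z_{\lambda+\eta}$.*

*Proof.* Choose $h\in(0,h_0]$ with $h\sup_{\hat B}\xi\le\rho-\rho'$. We construct successive points $y\in C$ with $u-y\in C_1$ and $F(u-y)<\lambda+\eta$. The first one is $y=0$.

Suppose that the current point has $\xi(y)<\rho'$, and write $u-y=(w,t)$. There is $x\in w+(1-t)U\subseteq[U,B]$ with
$$f(x)-\beta-r(1-t)<\lambda+\eta.$$
Take $a,b$ from Lemma 3.1 and put $y':=y+h\hat b$. Then $\xi(y')\le\rho$, so $u-y'=(w-hb,t-h)\in C_1$. As $U$ is convex, $x+h(a-b)\in w-hb+(1-t+h)U$. Hence
$$F(u-y')\le f(x)+rh-\beta-r(1-t+h)<\lambda+\eta.$$
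Each step increases $\xi(y)$ by at least $h\inf_{\hat B}\xi>0$, so after finitely many steps $\xi(y)\ge\rho'$. Since $G\le F$, this $y$ is as required. □

The following lemma trades a loss of $\eta$ in the level for a fixed gain in $V$.

**Lemma 3.3.** *In cases* (a) *and* (b), *let $\lambda>0$ and let $\xi\in E^*$ satisfy $\xi\ge1$ on $Z_{\lambda+\eta}$. Then there is $\xi'\in E^*$ with $\xi'\ge1$ on $Z_\lambda$ and $V(\xi')\ge V(\xi)/q$.*

*Proof.* Every functional that is at least $1$ on one of the sets $Z_\lambda$ belongs to $\mathcal P$. Put $z:=z_\xi$. We claim that
$$tz\notin Z_\lambda\quad\text{for }0<t<1/q.\tag{3.3}$$
Otherwise, by (2.1), Lemma 3.2 applies to $u=tz$ and $\rho=t(1-q)$. Since $t-\rho<1$, we can choose $\rho'\in(0,\rho)$ with $t-\rho'<1$. We obtain a point of $Z_{\lambda+\eta}$ at which $\xi<1$, a contradiction.

The set $W:=z/q-\operatorname{int}_EC$ is open in $E$, convex, and contains $0$. If $u\in W\cap Z_\lambda$, then $y:=tz-u\in C$ for some $t\in(0,1/q)$. By (3.2), $tz/(1+v(y))\in Z_\lambda$, contrary to (3.3). Thus $W\cap Z_\lambda=\varnothing$.

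By separation there is $\xi'\in E^*$ with $\xi'<1$ on $W$ and $\xi'\ge1$ on $Z_\lambda$. As $z/q\in\overline W$, we have $\xi'(z)\le q$. Now apply (2.2). □

**Proof of (1.1).** We show that
$$\inf_{\sigma\hat B}G\le e\quad\text{for every }\sigma\in(\tau,1).\tag{3.4}$$
Suppose not, and take a real $\lambda>e$ such that $Z_\lambda$ misses $\sigma\hat B$. Since $Z_\lambda$ is convex and contains $\hat B$, it follows that $v>\sigma$ on $Z_\lambda$.

Cases (a) and (b). Start with $\xi_0:=v/\sigma$ and apply Lemma 3.3 $N$ times, which is possible as $\lambda>N\eta$. We get $\xi_N$ with $\xi_N\ge1$ on $\hat B$ and $V(\xi_N)\ge q^{-N}V(\xi_0)$. By (2.2), $V(\xi_0)\ge\sigma V(v)$, and therefore
$$V(\xi_N)\ge q^{-N}\sigma V(v)>V(v).$$
On the other hand, $v\le\xi_N$ on $C$, so (2.2) gives
$$V(\xi_N)\le v(z_{\xi_N})V(v)\le V(v).$$
This is a contradiction.

Case (c). Choose $s>s(B)$ with $(1+s)/\sigma\le(1+s(B))/\tau$, and $c\in B$ with $c+(c-B)/s\subseteq B$. Then $t\hat c-y\in C$ whenever $y\in C$ and $v(y)\le t/(1+s)$. Put $\rho:=\sigma/(1+s)$. Since $\lambda>e\ge\eta/\rho$, we can fix $\rho'\in(\eta/\lambda,\rho)$.

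Let $t\hat c\in Z_\lambda$, so that $t>\sigma$. Lemma 3.2 with $\xi=v$ gives $y\in C$ with $v(y)\ge\rho'$ and $G(t\hat c-y)<\lambda+\eta$. By (3.2),
$$G\Big(\frac{t\hat c}{1+v(y)}\Big)<\frac{\lambda+\eta}{1+\rho'}<\lambda.$$
So $t'\hat c\in Z_\lambda$ for some $t'\le t/(1+\rho')$. Repeating this from $t=1$ contradicts $v>\sigma$ on $Z_\lambda$.

This proves (3.4), which reads
$$\inf_{(1-\sigma)U+\sigma B}g\le\beta+r(1-\sigma)+e.$$
The set on the left lies in the $(\gamma+(\sigma-\tau)d)$-enlargement of $(1-\tau)A+\tau B$. Let $\sigma\downarrow\tau$ and $\gamma\downarrow0$, and then $r\downarrow S(f)$, to obtain (1.1). □

**Proof of the upper bounds in Theorem 1.3.** Let $g$ be $L$-Lipschitz with $Ld\le1$, and put $\alpha:=\inf_Ag$. Then $\beta-\alpha\le1$, and $g\ge\alpha-\tau$ on $(1-\tau)A+\tau B$. By (1.1),
$$(1-\tau)(\alpha-\beta-S(f))\le\tau(\beta-\alpha)+\tau+e\le2\tau+e.$$
Since $\inf_Af-\sup_Bf\le\alpha-\beta+\eta$, we conclude that
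$$\omega_B(\eta)\le\eta+\frac{2\tau+e}{1-\tau}.\tag{3.5}$$
In cases (a) and (b), take $\tau=\eta$ and $N=\lceil\log(1/\eta)/\log(1/q)\rceil$. This gives the upper bounds in (ii) and (i).

In case (c), take $\tau=\sqrt\eta$ to get $\omega_B(\eta)=O(\sqrt\eta)$. For a ball $s(B)\le1$, so for $\eta\le1/9$ the right-hand side of (3.5) is at most $\eta+6\sqrt\eta\le7\sqrt\eta$. □

## 4 Examples

All examples start from a function of a maximum of affine functions. We turn its creases into cusps, which removes the subgradients that mix different pieces.

**Lemma 4.1.** *Let $\psi_1,\dots,\psi_m$, $m\ge2$, be continuous affine functions whose linear parts $p_i$ satisfy*
$$p_i\notin\operatorname{co}\{p_j:j\ne i\}\quad\text{and}\quad\sup_{A-B}p_i=\rho\ge0,\qquad i=1,\dots,m.$$
*Put $\Psi:=\max_i\psi_i$. Let $\phi:\mathbb R\to\mathbb R$ be a Lipschitz $C^1$ function with $\phi'\le-\mu\le0$. Let $g_0$ be convex and $L$-Lipschitz, with*
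$$0\le\phi\circ\Psi-g_0\le\eta'<\eta\quad\text{on }[A,B].$$
*Then for any $\varepsilon>0$ there are a convex $L$-Lipschitz function $g$, bounded below, and a continuous $\eta$-perturbation $f$ of $g$ such that $g-g_0$ is constant on $[A,B]_1$,*
$$|f-\phi\circ\Psi|\le\varepsilon\text{ on }[A,B],\qquad\text{and}\qquad S(f)\le-\mu\rho.$$

*Proof.* Let $\Delta(x)\ge0$ be the difference between the largest and the second largest of the numbers $\psi_i(x)$, counted with multiplicity. For $\nu>0$ put
$$f_0:=\phi\circ\Psi-\nu\sqrt\Delta.$$
We show that $\inf_{A-B}p\le-\mu\rho$ for all $x\in X$ and $p\in\partial^Cf_0(x)$.

Case 1. $\Delta(x)=0$. By separation there are $h_i\in X$ with $\langle p_i-p_j,h_i\rangle\ge1$ for all $j\ne i$. Fix $\theta>0$. Given $y\in X$, choose $i$ with $\psi_i(y)=\Psi(y)$. For $t>0$ we have $\Delta(y+t\theta h_i)\ge\Delta(y)+t\theta$. Since $\phi\circ\Psi$ is Lipschitz, there is a constant $K_0$, independent of $y$ and $t$, such that
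$$\frac{f_0(y+t\theta h_i)-f_0(y)}t\le K_0\theta-\frac{\nu\theta}{2\sqrt{\Delta(y)+t\theta}}.$$
The right-hand side tends to $-\infty$ as $y\to x$ and $t\downarrow0$. As $\theta$ is arbitrarily small, $f_0^\uparrow(x;0)=-\infty$. So $\partial^Cf_0(x)=\varnothing$.

Case 2. $\Delta(x)>0$. For some $i$, near $x$ we have
$$f_0=\phi\circ\psi_i-\nu\big(\psi_i-\max_{j\ne i}\psi_j\big)^{1/2},$$
and this function is Lipschitz near $x$. By the Clarke calculus [3], every $p\in\partial^Cf_0(x)$ has the form
$$p=-(\mu'+\theta)p_i+\theta\bar p,\qquad\mu'\ge\mu,\quad\theta>0,\quad\bar p\in\operatorname{co}\{p_j:j\ne i\}.$$
Evaluate $p$ at points of $A-B$ at which $p_i$ approaches $\rho$, and use $\bar p\le\rho$ on $A-B$. This gives $\inf_{A-B}p\le-\mu'\rho\le-\mu\rho$.

Now put $\eta'':=(\eta-\eta')/2$ and $g:=\max\{g_0-\eta'',-R\}$, with $R$ so large that $g=g_0-\eta''$ on $[A,B]_1$. On $[A,B]$ we have $\eta''\le\phi\circ\Psi-g\le\eta-\eta''$. The function $\phi\circ\Psi-g$ is Lipschitz, and $\Delta$ is bounded on bounded sets. Hence, for small $\delta$ and $\nu$, we have $g\le f_0\le g+\eta$ on $[A,B]_\delta$ and $\nu\sqrt\Delta\le\varepsilon$ on $[A,B]$.

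The function $f:=\min\{\max\{f_0,g\},g+\eta\}$ agrees with $f_0$ on $[A,B]_\delta$, so it has all the required properties. □

**The logarithmic construction.** Let $A=\{a\}$. Suppose that $\chi_1,\dots,\chi_m$, $m\ge2$, are continuous affine functions with linearly independent linear parts. Put $\chi:=\sum_i\chi_i$ and assume that, for all $i$,
$$\chi_i(a)=0,\qquad\chi_i\ge0\text{ on }B,\qquad\chi\ge1\text{ on }B,\qquad\inf_B(\chi-\chi_i)=0.\tag{4.1}$$
Let $q:=1-1/m$, $0<\kappa<\eta/\log(1/q)$ and $t_0>0$. Define
$$\phi(t):=\begin{cases}-\kappa\log(1+t/t_0),&t\ge0,\\-\kappa t/t_0,&t<0,\end{cases}\qquad g_0:=\phi\circ\chi,\qquad\psi_i:=\chi-\chi_i.$$
The function $g_0$ is convex and has Lipschitz constant $\kappa\|\chi'\|/t_0$, where $\chi'$ is the linear part of $\chi$. The linear parts of the $\psi_i$ are independent, and (4.1) gives $\rho=0$.

On $[A,B]$ we have $0\le q\chi\le\Psi\le\chi$, and hence
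$$0\le\phi\circ\Psi-g_0\le\kappa\log(1/q)<\eta.$$
So Lemma 4.1 applies with $\mu=0$. Since $\Psi(a)=0$ and $\Psi\ge q$ on $B$, it yields $g$ and $f$ with
$$S(f)\le0,\qquad D(f)\ge\kappa\log(1+q/t_0)-2\varepsilon.\tag{4.2}$$

Put $K:=\|\chi'\|d$. The choice $t_0=\kappa K$ gives $Ld=1$. Letting $\varepsilon\downarrow0$ and $\kappa\uparrow\eta/\log(1/q)$, we obtain
$$\omega_B(\eta)\ge\kappa_\eta\log\Big(1+\frac q{\kappa_\eta K}\Big),\qquad\kappa_\eta:=\frac\eta{\log(1/q)}.\tag{4.3}$$
In particular, for fixed $a$ and $\chi_i$,
$$\omega_B(\eta)\ge\frac{\eta\log(1/\eta)}{\log(1/q)}+O(\eta).\tag{4.4}$$

**Example 4.2 (simplices).** Let $B=\operatorname{co}\{b_1,\dots,b_{k+1}\}$ be a $k$-simplex, and let $\dim X>k$. Take $a$ outside the affine hull of $B$, and continuous affine $\chi_i$ with $\chi_i(a)=0$ and $\chi_i(b_j)=\delta_{ij}$. Then (4.1) holds with $m=k+1$, and (4.4) completes the proof of Theorem 1.3(ii).

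Here $\chi=1$ on $B$, so for $\tau=q^N$
$$\underline{\inf}_{(1-\tau)A+\tau B}\,g-\sup_Bg=\phi(\tau)-\phi(1)=\kappa\log\frac{t_0+1}{t_0+q^N}.$$
This tends to $N\eta$ as $t_0\downarrow0$ and $\kappa\uparrow\kappa_\eta$, while $S(f)\le0$. The last assertion of Theorem 1.2 follows.

For $k=1$, letting $t_0\downarrow0$ in (4.2) proves Theorem 1.1. On the triangle $[A,B]$ the two functions are
$$g(x)=-\kappa\log\Big(1+\frac{x_1+x_2}{t_0}\Big)-\eta'',\qquad f(x)=-\kappa\log\Big(1+\frac{\max\{x_1,x_2\}}{t_0}\Big)-\nu\sqrt{|x_1-x_2|}.$$

**Example 4.3 (an arbitrary set).** Let $\dim X\ge2$ and let $B$ have more than one point. Take a continuous linear surjection $\Pi:X\to\mathbb R^2$ that is not constant on $B$, and put $B':=\overline{\Pi B}$. Choose $a$ so that $\Pi a$ lies neither in $B'$ nor on the line through some two distinct points of $B'$.

The convex cone generated by $B'-\Pi a$ is closed, pointed and two-dimensional. It therefore equals $\{l_1\ge0,\ l_2\ge0\}$ for independent linear forms $l_1,l_2$. Each of them vanishes somewhere on $B'-\Pi a$, and after scaling $l_1+l_2\ge1$ on this set. The functions $\chi_i(x):=l_i(\Pi(x-a))$ satisfy (4.1) with $m=2$. Now (4.4) completes the proof of Theorem 1.3(i).

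**Example 4.4 (the unit ball of $\ell_1$).** Let $0<\eta\le1/9$ and $m:=\lfloor\eta^{-1/2}\rfloor\ge3$. Put
$$a:=\frac1{m-2}\sum_{j\le m}e_j,\qquad\chi_i(x):=x_i+\frac12\Big(1-\sum_{j\le m}x_j\Big),\quad i\le m.$$
The linear parts are independent because $m\ne2$. Their non-zero coefficients are $\pm1/2$, so $\chi_i\ge0$ on $B$. Moreover, $\chi_i(a)=0$, $\chi_i(e_j)=\delta_{ij}$ for $j\le m$, and
$$\chi(x)=\frac m2-\Big(\frac m2-1\Big)\sum_{j\le m}x_j\ge1\quad\text{on }B.$$
Thus (4.1) holds, and
$$K=\Big(\frac m2-1\Big)\Big(1+\frac m{m-2}\Big)=m-1.$$
Since $(m-1)\eta\le\kappa_\eta\le m\eta$ and $m-1\ge\eta^{-1/2}/2$, inequality (4.3) gives
$$\omega_B(\eta)\ge(m-1)\eta\log\Big(1+\frac1{m^2\eta}\Big)\ge\frac{\log2}2\sqrt\eta\ge\frac{\sqrt\eta}3.$$
This completes the proof of Theorem 1.3(iii).

**Example 4.5 (asymmetric sets).** Let $B$ be weakly compact and let $0<s<s(B)$. Denote by $\mathcal L$ the family of continuous affine functions with minimum $0$ and maximum $1$ on $B$.

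No $c\in B$ satisfies $\chi(c)\ge1/(1+s)$ for all $\chi\in\mathcal L$. Indeed, for such $c$ and any $b\in B$ we would have
$$\chi\Big(c+\frac{c-b}s\Big)=\frac{(1+s)\chi(c)-\chi(b)}s\ge0,\qquad\chi\in\mathcal L.$$
The point $c+(c-b)/s$ lies in the affine hull of $B$, so by separation it would belong to $B$. This would give $s(B)\le s$.

By weak compactness there are $\chi_1,\dots,\chi_m\in\mathcal L$ with $\min_i\chi_i<1/(1+s)$ on $B$. Take $m$ minimal. Clearly $m\ge2$.

Suppose that the linear part of some $\chi_i$ is a convex combination of the linear parts of the others. Then $\chi_i$ differs by a constant from the same combination of the $\chi_j$. That combination has values in $[0,1]$ on $B$, while $\chi_i$ attains both $0$ and $1$ there, so the constant is zero. Hence $\chi_i\ge\min_{j\ne i}\chi_j$, contrary to the minimality of $m$.

Choose $a_i\in B$ with $\chi_i(a_i)=0$, and let $A:=\operatorname{co}\{a_1,\dots,a_m\}$, so that $[A,B]=B$. For $0<\kappa<(1+s)\eta$, apply Lemma 4.1 with
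$$\psi_i=-\chi_i,\qquad\phi(t)=-\kappa t,\qquad g_0=0,\qquad\rho=1,\qquad\mu=\kappa,\qquad\eta'=\kappa/(1+s).$$
We obtain an $\eta$-perturbation $f$ of a constant function with $S(f)\le-\kappa$. Therefore $D(f)\ge\kappa-\eta$. Letting $\kappa\uparrow(1+s)\eta$ and $s\uparrow s(B)$ proves Theorem 1.3(iv). □

For instance, the compact set $B=\overline{\operatorname{co}}\{e_i/i:i\in\mathbb N\}\subset\ell_2$ has $s(B)=\infty$. Its points are the sums $\sum_it_ie_i/i$ with $t_i\ge0$ and $\sum_it_i\le1$, and a centre for a finite $s$ would need $t_i\ge1/(1+s)$ for every $i$. So on this set even small continuous perturbations of a constant have unbounded defect.

The only property of $\partial^C$ used in Section 3 is Theorem 2.1. The upper bounds therefore hold for every subdifferential that is feasible in the sense of [8]. The lower bounds hold for every subdifferential contained in $\partial^C$. For a general set of dimension $k$, Theorem 1.3 places the leading coefficient between $1/\log2$ and $1/\log(1+1/k)$, and we have not determined its exact value.
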